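# A Short Proof of Consistency for the Support Vector Machine Information Criterion in Diverging Model Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Information criteria offer an inexpensive way of selecting features for a support vector machine. Zhang et al. (2016) showed that one such criterion is model selection consistent even when the number of features grows exponentially with a power of the sample size. Their argument linearizes the hinge loss and passes through a uniform convergence rate for the fitted coefficients. We give a short proof that needs neither step. Since the hinge loss is nonnegative, the excess loss of an observation is bounded below by a constant, however large the model. One exponential moment bound and one union bound then control the empirical loss from below, and the rest of the proof is deterministic. The theorem is obtained for the whole original range of penalties. Three of its eight conditions are not used, including the requirement that candidate models have size $o(\sqrt n)$.

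**Keywords:** Bayesian Information Criterion, Diverging Model Spaces, Model Selection Consistency, Support Vector Machines

## 1. Introduction

This paper concerns feature selection for the linear support vector machine (SVM) when the features may far outnumber the observations but only a few of them matter. An information criterion scores each subset of features by its fitted hinge loss plus a penalty on its size. It is consistent if, with probability tending to one, the subset of relevant features has the lowest score. The difficulty is that this subset must beat a very large number of competitors at once, and the loss is neither smooth nor strictly convex.

Claeskens et al. (2008) introduced a criterion of BIC type for the SVM. Zhang et al. (2016) enlarged its penalty and proved that the resulting criterion, SVMIC$_H$, is consistent in diverging model spaces. They split the empirical loss into a linear term, a population term and a remainder. The linear term is handled by a maximal inequality. The remainder is handled by a covering argument, Bernstein's inequality and a variance estimate based on the density near the margin. This yields a uniform rate for the SVM solution, and variants of the analysis are then applied to overfitted and to underfitted models.

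Related results are available for more general losses. Kim and Jeon (2016) based consistency on a quadratic lower bound for the empirical risk. Kubkowski and Mielniczuk (2019) treated convex Lipschitz losses by symmetrization and the contraction inequality. They compare the true model with its subsets and supersets, and their Corollary 2 requires the penalty per feature to dominate $M_n\log p$, where $M_n$ is the largest model size and $p$ is the number of features. The theorem of Zhang et al. (2016) allows smaller penalties and arbitrary competitors. Pokarowski et al. (2022) obtained exponential error bounds for selection from a nested family built by the Lasso. For general convex losses, their hypotheses are verified by symmetrization, contraction and concentration inequalities.

In this paper we prove the main result of Zhang et al. (2016), their Theorem 5, with Markov's inequality and the union bound as the only probabilistic tools. Two observations make this possible. First, a wrong model can win only if its loss is too small, so only a lower tail matters, and the excess hinge loss is bounded below by a constant. Second, the penalty per feature dominates $\log(np)$, so we can afford to discretize the loss itself on a crude grid. There is then no linear term or remainder to estimate, and all competing models are treated on a single event.

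The individual devices are known. A union bound over discretized parameters, weighted by their complexity, is the method of Barron and Cover (1991) and Barron (1991). Our exponential moment calculation is the classical one behind Bernstein's inequality. In learning theory it appears as the passage from the Bernstein condition to the central condition, whose one-sided nature is stressed by van Erven et al. (2015). Localization by convexity is standard, and is used by both Zhang et al. (2016) and Kubkowski and Mielniczuk (2019). Our contribution is to show that these devices suffice for the whole theorem, under fewer conditions.

Section 2 recalls the criterion. Section 3 states the conditions and results, and Section 4 gives a brief discussion. The proofs are in Appendix A.

## 2. Support vector machine information criterion

Let $(\mathbf X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(\mathbf X,Y)$, where $\mathbf X=(1,X_1,\ldots,X_p)^T$ and $Y\in\{1,-1\}$. Both $p$ and the distribution may depend on $n$. For $\boldsymbol\beta=(\beta_0,\ldots,\beta_p)^T$, write $\boldsymbol\beta^+=(\beta_1,\ldots,\beta_p)^T$ and
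$$
Q_n(\boldsymbol\beta)=\sum_{i=1}^n(1-Y_i\mathbf X_i^T\boldsymbol\beta)_+,\qquad L(\boldsymbol\beta)=\mathbb E(1-Y\mathbf X^T\boldsymbol\beta)_+ .
$$
Let $\boldsymbol\beta^*$ be the minimizer of $L$. The true model is $S^*=\{j\ge1:\beta_j^*\ne0\}$, and $q=|S^*|$. We use $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm and $\|\cdot\|_0$ for the number of nonzero coordinates.

For $S\subseteq\{1,\ldots,p\}$, let $\widehat{\boldsymbol\beta}_S\in\mathbf R^{p+1}$ be any minimizer of
$$
Q_n(\boldsymbol\beta)+\tfrac12\|\boldsymbol\beta^+\|^2\quad\text{subject to }\beta_j=0\text{ for }j\notin S\cup\{0\}. \tag{1}
$$
This is the SVM with $\lambda_n=1/n$ in the notation of Zhang et al. (2016), padded with zeros. Their criterion is
$$
\mathrm{SVMIC}_H(S)=Q_n(\widehat{\boldsymbol\beta}_S)+w_n|S|,\qquad w_n=L_n\log n,
$$
and the selected model $\widehat S$ minimizes it over $\{S:|S|\le M_n\}$.

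We keep the standing assumptions of that paper: $q\ge 1$ is fixed, $\min_{j\in S^*}|\beta_j^*|$ is bounded away from zero, and $L_n$ and $M_n$ tend to infinity. (The value $q=0$ is excluded there by condition (A4). Sequences $M_n$ that do not diverge are treated in Section 3.4.) Constants never depend on $n$ or $S$.

## 3. Theoretical results

### 3.1 Notations and conditions

Let $\mathbf H(\boldsymbol\beta)=\mathbb E[\delta(1-Y\mathbf X^T\boldsymbol\beta)\mathbf X\mathbf X^T]$, with $\delta$ the Dirac delta function. A subscript $S$ on $\mathbf X$ or $\mathbf H$ selects the coordinates in $S\cup\{0\}$. Zhang et al. (2016) impose eight conditions. We keep their labels and list only the parts that we use.

**(A1)** Given $Y=1$ and given $Y=-1$, the vector $(X_1,\ldots,X_p)$ has a continuous density.

**(A2)** There is a constant $M\ge1$ with $|X_j|\le M$ for every $j$.

**(A3)** There is a constant $c_1$ such that $\lambda_{\max}(\mathbb E\,\mathbf X_S\mathbf X_S^T)\le c_1$ whenever $S\supseteq S^*$ and $|S|\le M_n$.

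**(A7)** There are constants $c_2,c_3>0$ such that, for the same sets $S$, $\lambda_{\min}(\mathbf H_S(\boldsymbol\beta))\ge c_2$ whenever $\boldsymbol\beta$ is supported on $S\cup\{0\}$ and $\|\boldsymbol\beta-\boldsymbol\beta^*\|\le c_3$.

**(A8)** $\log p=o(w_n)$ and $w_n=o(n)$.

The original (A8) has $\lambda_{\max}(\mathbf H_S(\boldsymbol\beta^*))\log p$ in place of $\log p$. It implies ours, because that eigenvalue is at least $c_2$. We omit the density bounds near the margin (A4), the restriction $M_n=O(n^\kappa)$ with $\kappa<1/2$ (A5), and the restriction $p=O(\exp(n^\gamma))$ with $\gamma<(1-2\kappa)/5$ (A6). We also omit the upper eigenvalue bound in (A7).

The only result we quote is the calculus fact that gives $\mathbf H$ its meaning (Koo et al., 2008): under (A1) and (A2), $L$ is twice differentiable with Hessian $\mathbf H(\boldsymbol\beta)$ at every $\boldsymbol\beta$ with $\boldsymbol\beta^+\ne\mathbf 0$.

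Put $a=c_2/4$ and $\ell_n=\log(2n(p+1))>1$. By (A8) and $L_n\to\infty$,
$$
\ell_n=o(w_n),\qquad w_n=o(n). \tag{2}
$$
Fix a constant $\rho>0$ with $\rho\le\min(1,c_3)$ and $\rho<\min_{j\in S^*}|\beta_j^*|$. For $n$ large enough that $M_n\ge q$, define
$$
\mathcal U=\{\mathbf u\in\mathbf R^{p+1}:\ \|\mathbf u\|\le\rho,\ \mathbf u\text{ has at most }M_n-q\text{ nonzero coordinates outside }S^*\cup\{0\}\}.
$$
Every $\mathbf u\in\mathcal U$ is supported on $S\cup\{0\}$ for some $S$ covered by (A3) and (A7). Finally, let
$$
D_n(\mathbf u)=Q_n(\boldsymbol\beta^*+\mathbf u)-Q_n(\boldsymbol\beta^*).
$$
This function is convex and vanishes at $\mathbf 0$. Since the hinge loss is 1-Lipschitz, (A2) gives
$$
|D_n(\mathbf u)-D_n(\mathbf v)|\le nM\|\mathbf u-\mathbf v\|_1. \tag{3}
$$

### 3.2 A uniform lower bound for the hinge loss

We first record two deterministic consequences of the conditions. The second is immediate if the nonzero coefficients of $\boldsymbol\beta^*$ do not change with $n$.

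**Lemma 1** *Under conditions (A1), (A2) and (A7), we have $L(\boldsymbol\beta^*+\mathbf u)-L(\boldsymbol\beta^*)\ge2a\|\mathbf u\|^2$ for all $\mathbf u\in\mathcal U$. Moreover, there is a constant $B$ such that $\frac12\|\boldsymbol\beta^*\|^2\le B$ and $(1-Y\mathbf X^T\boldsymbol\beta^*)_+\le B$.*

Thus no change of coefficients can lower the loss of an observation by more than $B$. This lets us carry the quadratic growth over to the sample, at a cost of order $\ell_n$ per nonzero coordinate.

**Lemma 2** *Under conditions (A1)–(A3) and (A7), there is a constant $C$ such that, with probability at least $1-1/n$,*
$$
D_n(\mathbf u)\ge an\|\mathbf u\|^2-C\ell_n\|\mathbf u\|_0\qquad\text{for all }\mathbf u\in\mathcal U. \tag{4}
$$

### 3.3 Consistency of SVMIC$_H$ for a diverging $p$

Inequality (4) rules out every competitor. A fit at distance more than $\rho$ from $\boldsymbol\beta^*$ loses an amount of order $n$ through the first term, while it saves at most $qw_n=o(n)$ in penalty. A fit within distance $\rho$ must use all the relevant features. It gains only $O(\ell_n)$ for each additional feature, and pays $w_n$.

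**Theorem 3** *Under conditions (A1)–(A3), (A7) and (A8), for all sufficiently large $n$, the true model $S^*$ is the unique minimizer of $\mathrm{SVMIC}_H$ over $\{S:|S|\le M_n\}$ with probability at least $1-1/n$. In particular,*
$$
\Pr(\widehat S=S^*)\to1 .
$$

Our conditions follow from the original (A1)–(A8), so Theorem 3 contains Theorem 5 of Zhang et al. (2016).

### 3.4 Consistency of SVMIC$_H$ for a non-diverging $M_n$

The proof of Lemma 4 in Zhang et al. (2016) applies (A3) and (A7) to $S\cup S^*$, which can have $M_n+q$ elements. If those conditions are understood to hold up to that size, Theorem 3 is valid for every sequence $M_n\ge q$. One replaces $M_n-q$ by $M_n$ in the definition of $\mathcal U$ and takes $\mathbf v'=\mathbf v$ in Step 1 of the proof. Divergence of $M_n$ is used only to avoid this enlargement.

One of the two conventions is needed. Take $p=n$, $L_n=\log n$ and $M_n=1$. Let $Y$ be uniform on $\{1,-1\}$, and let $V_1,\ldots,V_p$ be independent of $Y$ and of each other, with density $f(v)=(2-|v|)_+/4$. Set
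$$
X_1=Y+V_1,\qquad X_2=X_1+n^{-2}V_2,\qquad X_j=V_j\quad(j\ge3).
$$
Since $\int_{-1}^{1/2}tf(t-1)\,dt=0$, the gradient of $L$ vanishes at $(0,2,0,\ldots,0)^T$. The Hessian is positive definite there, so this point is $\boldsymbol\beta^*$ and $S^*=\{1\}$. We have $\mathbf H_{S^*}(\boldsymbol\beta^*)=\mathrm{diag}(3/16,3/64)$, and all eight original conditions hold for models of size at most $M_n$.

Exchanging $X_1$ and $X_2$ only replaces the factor $f(x_1-y)$ of the density by $f(x_2-y)$. It therefore changes the law of the sample by $O(1/n)$ in total variation. Hence $\{1\}$ scores strictly better than $\{2\}$ with probability at most $1/2+O(1/n)$.

## 4. Discussion

We have derived the consistency of SVMIC$_H$ from a single lower bound on the empirical loss. No upper bound on $M_n$ is used. In particular, if (A3) and (A7) hold for all supersets of $S^*$, the criterion may be minimized over all $2^p$ models, and a consistent choice of $L_n$ exists whenever $\log p=o(n)$.

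The grid costs a term $\log n$ in $\ell_n$. This is harmless for SVMIC$_H$, since $L_n\to\infty$ is part of its definition. The argument does not address the original criterion of Claeskens et al. (2008), which has $L_n=1$ and is the subject of a separate fixed-dimensional result in Zhang et al. (2016).

## Appendix A.

This appendix contains the proofs of the results in Sections 3.2 and 3.3.

**Lemma 1** *Under conditions (A1), (A2) and (A7), we have $L(\boldsymbol\beta^*+\mathbf u)-L(\boldsymbol\beta^*)\ge2a\|\mathbf u\|^2$ for all $\mathbf u\in\mathcal U$. Moreover, there is a constant $B$ such that $\frac12\|\boldsymbol\beta^*\|^2\le B$ and $(1-Y\mathbf X^T\boldsymbol\beta^*)_+\le B$.*

**Proof.** By the choice of $\rho$, we have $\boldsymbol\beta^+\neq\mathbf 0$ on the segment from $\boldsymbol\beta^*$ to $\boldsymbol\beta^*+\mathbf u$. The gradient of $L$ vanishes at $\boldsymbol\beta^*$, so Taylor's formula and (A7) give the first claim.

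If $\|\boldsymbol\beta^*\|>\rho$, apply it to $\mathbf u=-\rho\boldsymbol\beta^*/\|\boldsymbol\beta^*\|\in\mathcal U$. Convexity and $L(\mathbf 0)=1$ give
$$
2a\rho^2\le\frac{\rho}{\|\boldsymbol\beta^*\|}\{L(\mathbf 0)-L(\boldsymbol\beta^*)\}\le\frac{\rho}{\|\boldsymbol\beta^*\|}.
$$
Hence $\|\boldsymbol\beta^*\|$ is bounded, and so is $(1-Y\mathbf X^T\boldsymbol\beta^*)_+\le1+M\sqrt{q+1}\,\|\boldsymbol\beta^*\|$. ■

**Lemma 2** *Under conditions (A1)–(A3) and (A7), there is a constant $C$ such that, with probability at least $1-1/n$, we have $D_n(\mathbf u)\ge an\|\mathbf u\|^2-C\ell_n\|\mathbf u\|_0$ for all $\mathbf u\in\mathcal U$.*

**Proof.** Fix $\mathbf u\in\mathcal U$. Then $D_n(\mathbf u)$ is a sum of $n$ independent copies of
$$
W=(1-Y\mathbf X^T(\boldsymbol\beta^*+\mathbf u))_+-(1-Y\mathbf X^T\boldsymbol\beta^*)_+ .
$$
By Lemma 1, the bound $|W|\le|\mathbf X^T\mathbf u|$ and (A3),
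$$
W\ge-B,\qquad \mathbb EW\ge2a\|\mathbf u\|^2,\qquad \mathbb EW^2\le c_1\|\mathbf u\|^2 .
$$
Let $\theta=\min(1/B,\,a/c_1)$. Since $e^{-x}\le1-x+x^2$ for $x\ge-1$,
$$
\mathbb Ee^{-\theta W}\le1-2a\theta\|\mathbf u\|^2+c_1\theta^2\|\mathbf u\|^2\le e^{-a\theta\|\mathbf u\|^2}.
$$
Therefore $G(\mathbf u)=D_n(\mathbf u)-an\|\mathbf u\|^2$ satisfies $\mathbb Ee^{-\theta G(\mathbf u)}\le1$, and Markov's inequality gives
$$
\Pr\{G(\mathbf u)<-2\theta^{-1}\ell_n\|\mathbf u\|_0\}\le e^{-2\ell_n\|\mathbf u\|_0}. \tag{5}
$$

Consider the grid $\mathcal U\cap n^{-1}\mathbf Z^{p+1}$. As $\rho\le1$, at most $(p+1)^s(2n)^s=e^{s\ell_n}$ of its points have exactly $s$ nonzero coordinates. Also $G(\mathbf 0)=0$. So the probability that the event in (5) occurs at some grid point is at most
$$
\sum_{s\ge1}e^{-s\ell_n}=\frac1{2n(p+1)-1}\le\frac1n .
$$

Suppose that it occurs at none. Given $\mathbf u\in\mathcal U$, round each coordinate toward zero to a multiple of $1/n$. The result $\mathbf u'$ is a grid point with $\|\mathbf u'\|_0\le\|\mathbf u\|_0$ and $\|\mathbf u-\mathbf u'\|_1\le\|\mathbf u\|_0/n$. By (3) and $\|\mathbf u\|^2-\|\mathbf u'\|^2\le2\|\mathbf u-\mathbf u'\|_1$,
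$$
G(\mathbf u)\ge G(\mathbf u')-(M+2a)\|\mathbf u\|_0\ge-(2\theta^{-1}+M+2a)\,\ell_n\|\mathbf u\|_0 .
$$
This proves the lemma with $C=2\theta^{-1}+M+2a$. ■

**Theorem 3** *Under conditions (A1)–(A3), (A7) and (A8), for all sufficiently large $n$, the true model $S^*$ is the unique minimizer of $\mathrm{SVMIC}_H$ over $\{S:|S|\le M_n\}$ with probability at least $1-1/n$.*

**Proof.** We work on the event (4). All $o(\cdot)$ bounds below are nonrandom and do not depend on $S$. Suppose that $|S|\le M_n$ and $\mathrm{SVMIC}_H(S)\le\mathrm{SVMIC}_H(S^*)$. We show that $S=S^*$ when $n$ is large.

Put $\mathbf u=\widehat{\boldsymbol\beta}_S-\boldsymbol\beta^*$. Since $\boldsymbol\beta^*$ is feasible in (1) for the model $S^*$, Lemma 1 gives $Q_n(\widehat{\boldsymbol\beta}_{S^*})\le Q_n(\boldsymbol\beta^*)+B$. Hence
$$
D_n(\mathbf u)+(|S|-q)w_n\le B. \tag{6}
$$
Since $D_n(\mathbf u)\ge-Q_n(\boldsymbol\beta^*)\ge-nB$, it follows that $|S|\le q+(n+1)B/w_n$. Together with (2) and (6), this yields
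$$
\ell_n\|\mathbf u\|_0\le\ell_n(|S|+q+1)=o(n),\qquad D_n(\mathbf u)\le B+qw_n=o(n). \tag{7}
$$

*Step 1: $\|\mathbf u\|\le\rho$.* Suppose not, and let $\mathbf v=\rho\mathbf u/\|\mathbf u\|$. By convexity,
$$
D_n(\mathbf v)\le\frac{\rho}{\|\mathbf u\|}D_n(\mathbf u)\le B+qw_n .
$$
Among the coordinates of $\mathbf v$ in $S\setminus S^*$, keep the $M_n-q$ largest in absolute value (all of them if there are fewer) and set the rest to zero. This gives a vector $\mathbf v'\in\mathcal U$. At most $q$ coordinates are deleted. Each is no larger in absolute value than $M_n-q$ others, so its square is at most $\rho^2/(M_n-q+1)$. Thus
$$
\|\mathbf v-\mathbf v'\|_1\le q\,(M_n-q+1)^{-1/2}=o(1),
$$
and $\|\mathbf v'\|\ge\rho-o(1)$. Now (4), (3) and (7) give
$$
a\rho^2n-o(n)\ \le\ D_n(\mathbf v')\ \le\ D_n(\mathbf v)+o(n)\ \le\ o(n),
$$
which is impossible for large $n$.

*Step 2: $S=S^*$.* A feature $j\in S^*\setminus S$ would have $|u_j|=|\beta_j^*|>\rho$, contrary to Step 1. So $S\supseteq S^*$ and $\mathbf u\in\mathcal U$. With $k=|S|-q$, inequalities (4) and (6) give
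$$
kw_n\le B+C\ell_n(k+q+1).
$$
If $k\ge1$, dividing by $k$ gives $w_n\le B+C(q+2)\ell_n$, which contradicts (2) for large $n$. Hence $k=0$ and $S=S^*$. ■
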